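# Pure Alternatives Are Necessary for Identifying Finite Mixtures of Multinomial Logit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite mixture of multinomial logits with unobserved product quality and unrestricted type shares, Li (2025) identifies price coefficients by assuming that every type has two *pure alternatives*, which no other type considers. We ask what the remaining alternatives contribute. With bounded data and mean-independent instruments, a configuration of nests and price coefficients is consistent with the data if and only if its pure pairs satisfy their linear instrumental variable equations. Hence a type's price coefficient is identified exactly when it has two pure alternatives, and two types can rationalize any such data. With three or more types, overlapping nests are unidentified even when the pure-alternatives condition holds. Under regularity conditions, two pure alternatives remain necessary when prices are randomized and the researcher knows both the nests and the entire distribution of unobserved quality. We also give sharp bounds on the fixed effects when nests overlap without cycles.

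**Keywords:** discrete choice, finite mixtures, partial identification.

## 1 Introduction

This paper concerns the Finite Mixtures of Multinomial Logit Models (FMML) of Li (2025). Each of $K$ latent consumer types chooses by a logit rule from its own nest within a set of $J$ alternatives. Alternatives have unobserved qualities, prices are endogenous, and choices are observed only as market shares. Type shares are unrestricted, so they may move with prices and qualities, as they do in nested logit. Li identifies the price coefficients when every type has two pure alternatives. The unknown type share cancels from the ratio of their market shares, which leaves a linear instrumental variable regression.

That argument uses only $2K$ alternatives, and there is reason to expect much from the others. A market supplies $J-1$ shares and adds only $K-1$ unknown weights. Moreover, the anchor-word condition on which pure alternatives are modeled (Donoho and Stodden, 2003; Arora et al., 2012) is known to be dispensable (Huang et al., 2016). One might therefore expect pure alternatives to be unnecessary once $J$ is much larger than $K$.

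We make two contributions, which show that this expectation fails for every finite $J$. First, we find the exact identified set for nests and price coefficients under Li's moment conditions. With bounded data, the regressions for pure pairs are the only restrictions (Theorem 1). A type with fewer than two pure alternatives can have any price coefficient.

Second, we show that stronger assumptions on the distribution of quality do not restore point identification. We give the researcher the exact joint distribution of qualities, prices and instruments. Under a nondegeneracy condition and a tail condition, a type's price coefficient is still identified only if it has two pure alternatives (Theorem 3 and Corollary 4.1).

Counting unknowns misleads because quality enters log shares additively, while the weights enter them nonlinearly. With two types, varying the single weight traces a curve of log shares, and this curve typically lies in no hyperplane. Averaging over markets lets one latent weight absorb errors in every direction. The directions that escape come from alternatives bought by the same mix of types.

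Two further results concern the rest of Li's analysis. Theorem 2 bounds the fixed effects of shared alternatives, sharply when nests overlap without cycles. Its proof also shows that the rank condition Li uses to point identify them cannot hold. Theorem 4 shows that when one type considers everything, even unbounded price variation places no upper bound on heterogeneity.

Related positive results concern different environments. Kops et al. (2026) characterize identification of type shares by matchings between types and alternatives, without unobserved quality. Aguiar and Kashaev (2021) use individual panels. Berry and Haile (2014), and Monardo et al. (2026) in their treatment of unknown nest memberships, work with invertible demand. Henry et al. (2014) obtain partial identification when observed variables shift the weights and leave the components fixed.

The closest work on noninvertible demand is Bugni et al. (2026). There an unobserved outside share makes the inversion set-valued, and the identified set is described by support function inequalities. The general methods of Beresteanu et al. (2011) and Chesher and Rosen (2017) would likewise describe our identified sets by infinitely many inequalities. Our contribution is to determine what those inequalities identify in the FMML. Theorem 1 recalls the finding of Manski (1988) that mean independence does not identify binary response models. Offsetting a parameter change by perturbing a latent distribution, as in Theorem 3(a), also appears in Cui and Xu (2026). Theorem 3(b) needs a different argument, because the entire distributions of both shares and qualities must be preserved.

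Section 2 sets out the model. Section 3 treats mean independence, Section 4 a known distribution of quality, and Section 5 full consideration. Section 6 concludes, and the appendix contains the proofs.

## 2 Setting

### 2.1 General notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for a vector of ones, and $\|\cdot\|$ for the Euclidean norm. Logarithms of vectors are taken coordinatewise. Relations between random variables hold almost surely, and probability spaces may be enlarged. The letters $c$ and $C$ denote positive constants that may change between lines.

### 2.2 Model

We fix $J$, drop the market index, and absorb exogenous covariates into the fixed effects, as Li does for identification. The researcher knows the distribution of $(s,p,z)$. Here $s$ is a vector of $J$ positive shares summing to one, $p\in\mathbb R^J$ contains the prices, and $z$ is a vector of instruments. Both $p$ and $\log s$ are integrable.

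A *structure* consists of nonempty nests $J_1,\dots,J_K$ covering $[J]$, price coefficients $\alpha_k\in\mathbb R$, quality loadings $\lambda_k>0$, and fixed effects $u_{kj}\in\mathbb R$ for $j\in J_k$. Let $\theta(j)=\{k:j\in J_k\}$. Given qualities $\xi\in\mathbb R^J$ and a probability vector $\pi$ of type shares,

$$
s_j=\sum_{k\in\theta(j)}\pi_k\frac{e^{\delta_{kj}}}{D_k},\qquad
\delta_{kj}=u_{kj}-\alpha_kp_j+\lambda_k\xi_j,\qquad
D_k=\sum_{i\in J_k}e^{\delta_{ki}}. \tag{1}
$$

**Definition 1.** *A structure is consistent with the data if there are random vectors $(\xi,\pi)$, defined jointly with $(s,p,z)$, such that (1) holds, $\xi$ is integrable, and $\mathbb E(\xi\mid z)=0$.*

**Definition 2.** *The pure alternatives of type $k$ form the set $I(k)=\{j:\theta(j)=\{k\}\}$. Two distinct members of $I(k)$ are a pure pair. An alternative with $|\theta(j)|\ge2$ is shared.*

The instruments are *relevant* if $\mathbb E(p_j-p_{j'}\mid z)$ is nonconstant for all $j\ne j'$. Positive weights can always be written in terms of an index $\omega\in\mathbb R^K$, unique up to a common shift:

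$$
\pi_k=\frac{e^{\omega_k}D_k}{\sum_l e^{\omega_l}D_l},\qquad\text{so that}\qquad s_j\propto\sum_{k\in\theta(j)}e^{\omega_k+\delta_{kj}}. \tag{2}
$$

**Remark 2.1.** Li writes $\pi$ as an unrestricted function of $(p,\xi)$. Imposing this would not change Definition 1. Let $\iota$ be a Borel injection of the simplex into $[1,2]$, and let $\sigma$ be an independent fair sign. Replacing $\xi$ by $\xi+(\sigma\iota(\pi)-\xi_1)\mathbf 1$ preserves (1) and the moment condition, and makes $\pi$ a function of the new $\xi_1$. Theorems 1 and 3 also provide weight functions that do not rely on this device.

### 2.3 Examples

In the following examples $\lambda=\mathbf 1$, the $\alpha_k$ are distinct, and prices are randomized on a compact set, so $z=p$ is independent of $\xi$. The researcher does not know how the weights are generated.

**Example 1 (Fixed type shares).** The vector $\pi$ is constant and positive, and every type has at least one pure alternative. The vector $\xi$ has mean zero and a density bounded below near the origin.

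**Example 2 (Dirichlet type shares).** There are $K\ge2$ types, and each considers every alternative. As in a topic model, $\pi$ is Dirichlet and independent of $(p,\xi)$. The $\xi_j$ are i.i.d. standard logistic.

**Example 3 (Nest shocks).** The nests are arbitrary. The weights follow (2), with $\omega$ standard normal and independent of $(p,\xi)$. The $\xi_j$ are i.i.d. standard logistic.

## 3 Identification

### 3.1 Nests and price coefficients

**Assumption 1.** *(Bounded Data) There is a constant $b$ such that $\mathbb E(\|p\|+\|\log s\|\mid z)\le b$.*

This assumption concerns only observables, and the data need not come from an FMML. The boundedness conditions that Li imposes for estimation imply it.

**Theorem 1.** *Suppose Assumption 1 holds. Fix any $K$, any nests, any $\alpha\in\mathbb R^K$ and any $\lambda\in(0,\infty)^K$. There are fixed effects that make this structure consistent with the data if and only if*

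$$
\mathbb E\big[\log s_j-\log s_{j'}+\alpha_k(p_j-p_{j'})\mid z\big]\ \text{ is constant for all }k\text{ and all }j,j'\in I(k). \tag{3}
$$

*If (3) holds and $p$ and $\log s$ are bounded, then $\xi$ can be taken bounded, with weights of the form (2) in which $\omega$ is a smooth function of $\xi$ alone.*

Appendix A.1 gives the proof. We choose large fixed effects and finitely many values of $\omega$, so that the implied mean qualities surround the origin for every $z$. Mixing these values then satisfies the moment condition exactly. The first two corollaries are immediate.

**Corollary 3.1.** *(Price Coefficients) Suppose the data come from an FMML with known nests, Assumption 1 holds, and the instruments are relevant. The identified set for the price coefficients is*

$$
\{\alpha'\in\mathbb R^K:\ \alpha'_k=\alpha_k\text{ whenever }|I(k)|\ge2\}.
$$

**Corollary 3.2.** *(Two Types) Every distribution satisfying Assumption 1 is consistent with two types that consider all alternatives and have any prescribed price coefficients.*

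Li's Assumptions 1–3 require two pure alternatives per type, valid and relevant instruments, and that only pure pairs satisfy an equation of the form (3).

**Corollary 3.3.** *(Nests) Suppose Assumption 1 holds and the data come from a structure satisfying Li's Assumptions 1–3, with distinct price coefficients and $n\ge1$ shared alternatives. Up to relabeling types, exactly $(2^K-K-1)^n$ nest configurations are compatible with the data and Li's assumptions. Each shared alternative can be assigned to any set of at least two types.*

Thus the data reveal which alternatives are shared, but nothing about which types share them.

### 3.2 Fixed effects

This subsection does not use Assumption 1. Suppose each type has a pure alternative $j_k$, normalize $u_{kj_k}=0$, and define

$$
\mu_{kj}(z)=\mathbb E\big[\log s_{j_k}-\log s_j-\alpha_k(p_j-p_{j_k})\mid z\big].
$$

Call the nests *acyclic* if the bipartite graph joining each shared alternative $j$ to the types in $\theta(j)$ is a forest.

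**Theorem 2.** *If such a structure is consistent with the data, then for every $j$,*

$$
\sum_{k\in\theta(j)}\exp\{u_{kj}+\mu_{kj}(z)\}\le1,\quad\text{with equality if }j\text{ is pure}. \tag{4}
$$

*If the nests are acyclic, then (4) is also sufficient.*

Appendix A.2 gives the proof. In the acyclic case, lowering any fixed effect of a shared alternative preserves consistency, whatever the support of the instruments.

**Remark 3.1.** Li's Theorem 2 identifies nests and fixed effects under an additional full rank condition, Assumption 4 of that paper. As used in Lemma A.4 there, the condition concerns certain positive random variables $\pi_k^*$. It says that

$$
\sum_ke_ke^{\zeta_k}\pi_k^*=\sum_k\tilde e_ke^{\tilde\zeta_k}\pi_k^*,\qquad \mathbb E(\zeta\mid z)=\mathbb E(\tilde\zeta\mid z)=0
$$

forces the constant vectors $e$ and $\tilde e$ to be equal. This fails whenever $K\ge2$ and $\log\pi^*$ is integrable. Take $e=\mathbf 1$, $\zeta=0$, $\tilde e=\mathbf 1/2$ and $a_k=\log\{\pi_k^*/(2\sum_l\pi_l^*)\}$. Then let $\tilde\zeta=\log r^{\pm}(a)-a$, with $r^\pm$ from Lemma A.2 and an independent fair sign. Li's Theorem 1, on price coefficients, is unaffected.

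**Remark 3.2.** Identification at infinity, the idea of Li's Remark 3.3, can be retained as a restriction on every candidate structure. Let $r_{kj}$ be the fraction of buyers of $j$ who have type $k$. If one assumes $\operatorname{ess\,sup}\mathbb E(\log r_{kj}\mid z)=0$, then equation (8) below gives $u_{kj}=-\operatorname{ess\,sup}\mu_{kj}(z)$. This assumption selects the upper bound implied by (4).

**Remark 3.3.** Assumption 1 cannot be dropped from Theorem 1. Let $J_1=\{1,3\}$ and $J_2=\{2,3\}$, let $z=p$ have support $\mathbb R^3$, and let $u$, $\xi$ and $\omega$ be zero. For a rival coefficient $\alpha_1'$, (4) bounds $(\alpha'_1-\alpha_1)p_1$ above by a continuous function of $p_3$. Hence $\alpha_1'=\alpha_1$.

## 4 Known distribution of unobserved characteristics

The construction in Theorem 1 uses large fixed effects, and qualities whose higher moments depend on $z$. This section shows that neither feature is responsible for the failure of point identification. We fix the nests, set $\lambda=\mathbf 1$, and suppose the data are generated by $\vartheta=(\alpha,u)$ and latent variables $(\xi,\pi)$ as in Definition 1.

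### 4.1 Assumptions

The assumptions need only hold for one choice of $\omega$ in (2). In particular, a random multiple of $\mathbf 1$ may be added to it.

**Assumption 2.** *(Nondegeneracy) (a) Prices lie in a compact set $\mathcal P$. (b) For each shared $j$, the coefficients $\alpha_k$ with $k\in\theta(j)$ are not all equal. (c) There are $c_0>0$ and closed balls $B(p)\subset\mathbb R^K$, with a fixed positive radius and centers continuous in $p$, such that the law of $\omega$ given $(p,z)$ dominates $c_0$ times the uniform law on $B(p)$.*

**Assumption 3.** *(Residual Variation and Tails) (a) The bound in Assumption 2(c) holds conditionally on $(p,z,\xi)$. (b) Given $(p,z,\omega)$, the vector $\xi$ has a positive density on $\mathbb R^J$ whose logarithm is Lipschitz, with a constant $\Lambda$ not depending on $(p,z,\omega)$.*

Assumption 2(b) follows from Li's requirement that overlapping types have different price coefficients. Example 1 satisfies Assumption 2, and Examples 2 and 3 satisfy both assumptions (Appendix B.4). Assumption 3(b) allows logistic, Laplace and Student qualities, but not Gaussian ones.

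**Definition 3.** *Distinct alternatives $j,j'$ are tied at $p\in\mathcal P$, with gap $\gamma$, if $\theta(j)=\theta(j')$ and*

$$
u_{kj}-u_{kj'}-\alpha_k(p_j-p_{j'})=\gamma\quad\text{for all }k\in\theta(j). \tag{5}
$$

*A parameter $\vartheta'$ preserves ties if every tie under $\vartheta$ is a tie under $\vartheta'$, at the same prices and with the same gap.*

Tied alternatives are bought by the same mix of types, so the weights cancel from their share ratio. A pure pair is tied at all prices. Under Assumption 2(b), two shared alternatives are tied for at most one value of $p_j-p_{j'}$.

### 4.2 Identification of the parameters

**Theorem 3.** *Suppose Assumption 2 holds. There are $\epsilon_0,C>0$ such that the following holds for every $\vartheta'$ that preserves ties and has $\epsilon:=\|\vartheta'-\vartheta\|\le\epsilon_0$.*

*(a) The parameter $\vartheta'$ is consistent with the data.*

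*(b) If Assumption 3 also holds, the latent variables $(\xi',\pi')$ for $\vartheta'$ can be chosen so that*

$$
(p,z,\xi')\overset{d}{=}(p,z,\xi)\qquad\text{and}\qquad
\mathbb P\big(\|\xi'-\xi\|+\|\pi'-\pi\|>C\epsilon\big)\le C\epsilon .
$$

*If moreover $z=p$, the distribution of $(s,p)$ is also generated by $\vartheta'$, the original $(p,\xi)$, and weights that are a Borel function of $(p,\xi)$.*

Appendix B gives the proof. Changing $\vartheta$ while holding shares and $\omega$ fixed displaces the qualities by $O(\epsilon)$, which distorts their distribution. We show that the probability lost by any set is at most $C\epsilon$ times the probability that redrawing $\omega$ brings into it. A coupling theorem then removes the distortion exactly.

**Corollary 4.1.** *Suppose Assumptions 2 and 3 hold, the instruments are relevant, and the researcher knows the nests and the distribution of $(p,z,\xi)$. Then $\alpha_k$ is identified if and only if type $k$ has two pure alternatives. If no shared alternatives are tied on $\mathcal P$, the identified set coincides near $\vartheta$ with the affine space*

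$$
\{\vartheta':\ \alpha'_k=\alpha_k\text{ and }u'_{kj}-u'_{kj'}=u_{kj}-u_{kj'}\text{ for every pure pair }j,j'\text{ of every type }k\}.
$$

In Example 2, therefore, no price coefficient is even locally identified. This holds for any number of alternatives, although prices are randomized and qualities are known to be i.i.d. standard logistic.

## 5 Extension: full consideration and unbounded prices

Li (2025, Section 6.1) proposes adding a type that considers every alternative and leaves its identification open. The instrumental variable conditions cannot identify that model, whatever the support of prices.

**Theorem 4.** *Suppose the data are generated by a structure with $\lambda=\mathbf 1$, $J_1=[J]$ and $\mathbb E|\log\pi_1|<\infty$. For every $\tau>1$, the structure with the same nests and loadings, and with*

$$
\alpha'_k=\alpha_1+\tau(\alpha_k-\alpha_1),\qquad u'_{kj}=u_{1j}+\tau(u_{kj}-u_{1j}),
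$$

*is consistent with the data. Its qualities can be chosen so that $\mathbb E(\xi'\mid p,z,\xi,\pi)=\xi$, and $\xi'_j=\xi_j$ for $j\in I(1)$.*

The proof, in Appendix C, uses the positive stable laws that underlie the variance components representation of nested logit (Cardell, 1997). In the rival structure, only type 1 is present in a fraction at least $1-1/\tau$ of markets.

## 6 Conclusion

With bounded data, unobserved quality and unrestricted type shares, two pure alternatives are exactly what is needed to identify a type's price coefficient. Under Assumptions 2 and 3, this remains so when the distribution of quality is known. Identification without pure pairs must therefore draw on something else, such as restrictions on the weights or on their dependence with quality.

Our results are for fixed $J$. They do not rule out consistent estimation as $J$ grows under restrictions on the qualities within a market, which is the regime of Li's estimator. Theorem 3 is local, and we do not know whether the necessity in Corollary 4.1 extends to Gaussian qualities.

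## A Identification under mean independence

### A.1 Nests and price coefficients: Proof of Theorem 1

Choose a representative $j_k$ from each nonempty $I(k)$. Let $R$ consist of these representatives and all shared alternatives. Define $T:\mathbb R^K\to\mathbb R^R$ by

$$
T_j(y)=\max_{k\in\theta(j)}(y_k+kj),
$$

where $kj$ is the product of the two integer labels.

**Lemma A.1.** *The affine hull of $T(\mathbb R^K)$ is $\mathbb R^R$.*

*Proof.* Suppose $\sum_jb_jT_j$ is constant. Take a shared $j$ and distinct $k,l\in\theta(j)$. The points where exactly $k$ and $l$ attain the maximum in $T_j$ form a nonempty relatively open subset of the hyperplane $y_k-y_l=(l-k)j$. The function $T_j$ is not differentiable at these points.

Every other $T_{j'}$ is differentiable outside the hyperplanes $y_{k'}-y_{l'}=(l'-k')j'$, each of which differs from the first hyperplane. So at some point $T_j$ is the only nondifferentiable coordinate, and $b_j=0$. The remaining coordinates are $y_k+kj_k$ for distinct $k$, so their coefficients also vanish. □

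*Proof of Theorem 1.* For $j,j'\in I(k)$, (1) shows that the expression inside the expectation in (3) equals $u_{kj}-u_{kj'}+\lambda_k(\xi_j-\xi_{j'})$. This proves necessity.

For sufficiency, given $u$ and $\omega$, let $\Xi_j(\omega)$ be the unique real solution $x$ of

$$
s_j=\sum_{k\in\theta(j)}\exp(\omega_k+u_{kj}-\alpha_kp_j+\lambda_kx). \tag{6}
$$

With $\xi=\Xi(\omega)$, the weights $\pi_k=e^{\omega_k}D_k$ sum to one and satisfy (1). Let

$$
x^*=\min_{k\in\theta(j)}(\log s_j+\alpha_kp_j-\omega_k-u_{kj})/\lambda_k.
$$

At $x^*$, the largest summand in (6) equals $s_j$. At $x^*-\log K/\min_k\lambda_k$, every summand is at most $s_j/K$. Hence $\Xi_j(\omega)$ lies between these two values.

Let $n=|R|$. By Lemma A.1, choose $y^0,\dots,y^n$ whose images under $T$ are affinely independent, and let $\bar T$ be the average of the images. The vectors $v^i=\bar T-T(y^i)$ are affinely independent and sum to zero. For $L>0$, set

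$$
\omega^i_k=L\lambda_ky^i_k,\qquad u_{kj}=L\lambda_k(kj-\bar T_j)\quad(j\in R).
$$

For every other $j\in I(k)$, set $u_{kj}-u_{kj_k}$ equal to the constant in (3) for the pair $(j,j_k)$. The bound on $\Xi_j$ gives

$$
\|\Xi_R(\omega^i)-Lv^i\|\le C(1+\|p\|+\|\log s\|), \tag{7}
$$

with $C$ independent of $L$. By Assumption 1, $L^{-1}\mathbb E[\Xi_R(\omega^i)\mid z]\to v^i$ uniformly in $z$ as $L\to\infty$. For one sufficiently large $L$, the linear system

$$
\sum_{i=0}^nq_i(z)\,\mathbb E[\Xi_R(\omega^i)\mid z]=0,\qquad\sum_{i=0}^nq_i(z)=1
$$

therefore has a unique solution. It is measurable in $z$ and uniformly close to $\mathbf 1/(n+1)$, so it is positive.

Given $(s,p,z)$, draw $i$ with probability $q_i(z)$ and set $\xi=\Xi(\omega^i)$. Then $\mathbb E(\xi_R\mid z)=0$. For $j\in I(k)$, (6) gives

$$
\lambda_k(\xi_j-\xi_{j_k})=\log s_j-\log s_{j_k}+\alpha_k(p_j-p_{j_k})-(u_{kj}-u_{kj_k}),
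$$

which has conditional mean zero. Thus the structure is consistent.

If $p$ and $\log s$ are bounded, then so is $\xi$. By (7), draw $i$ places $\xi_R$ in a closed ball of fixed radius around $Lv^i$. These balls are disjoint for large $L$. Any smooth function equal to $\omega^i$ on the $i$th ball gives the weights in the form (2). □

*Proof of Corollary 3.3.* Under Li's assumptions, the pure pairs are exactly the pairs satisfying an equation of the form (3). The data therefore determine $K$, the sets $I(k)$ and, by relevance, the $\alpha_k$. The other $n$ alternatives must be shared.

Conversely, assign to each of them any of the $2^K-K-1$ sets of at least two types. The pure pairs are unchanged, so Theorem 1 provides a consistent structure. Li's remaining requirements involve only the observables and the pure pairs, so they continue to hold. □

### A.2 Fixed effects: Proof of Theorem 2

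**Lemma A.2.** *Let $n\ge2$, and let $a\in\mathbb R^n$ satisfy $\sum_ke^{a_k}\le1$. There are positive probability vectors $r^+(a)$ and $r^-(a)$, Borel in $a$, with $\frac12(\log r^++\log r^-)=a$.*

*Proof.* Put $r_k^\pm=e^{a_k}$ for $k\ge3$. Let $\nu=1-\sum_{k\ge3}e^{a_k}$ and $b=a_1-a_2$. For $t\ge0$, split the mass $\nu$ so that $\log(r^\pm_1/r^\pm_2)=b\pm t$. The average of $\log r_2^+$ and $\log r_2^-$ is

$$
\log\nu-\tfrac12\log(1+e^{2b}+2e^b\cosh t).
$$

At $t=0$ this is at least $a_2$, because $\nu\ge e^{a_1}+e^{a_2}$. It decreases continuously and strictly to $-\infty$. At the unique $t$ where it equals $a_2$, the average of $\log r_1^\pm$ is $a_2+b=a_1$. □

*Proof of Theorem 2.* Let $r_{kj}=\pi_ke^{\delta_{kj}}/(D_ks_j)$, so that $\sum_{k\in\theta(j)}r_{kj}=1$. Since $s_{j_k}=\pi_ke^{\delta_{kj_k}}/D_k$,

$$
\log r_{kj}=u_{kj}+\log s_{j_k}-\log s_j-\alpha_k(p_j-p_{j_k})+\lambda_k(\xi_j-\xi_{j_k}). \tag{8}
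$$

Hence $\mathbb E(\log r_{kj}\mid z)=u_{kj}+\mu_{kj}(z)$, and Jensen's inequality gives (4). Equality holds for pure $j$ because $r_{kj}=1$.

Conversely, assume (4) and acyclicity. Set $r_{kj}=1$ for pure $j$. For shared $j$, apply Lemma A.2 to $a_k=u_{kj}+\mu_{kj}(z)$, and choose $(r_{kj})_k$ from $r^\pm(a)$ by an independent fair coin.

The graph on $[J]$ with an edge $\{j_k,j\}$ for each $j\in J_k\setminus\{j_k\}$ is a forest. Set the quality to zero at one vertex of each tree, and solve (8) for $\xi$ along the edges. Every increment is integrable with conditional mean zero, so $\mathbb E(\xi\mid z)=0$.

Finally, put $\pi_k=\sum_{j\in J_k}r_{kj}s_j$. By (8), $r_{kj}s_j$ is proportional to $e^{\delta_{kj}}$ on $J_k$, so it equals $\pi_ke^{\delta_{kj}}/D_k$. Summing over $k$ gives (1). □

## B Identification with a known distribution

Assumption 2 is maintained, and $\|\vartheta'-\vartheta\|\le1$. Constants do not depend on $p$, $z$, $\vartheta'$ or the set $A$ below.

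### B.1 Ties and coordinates

Join two alternatives if they are tied at some $p\in\mathcal P$, and call the connected components *classes*. Each nonempty $I(k)$ is a class. Every other class consists of shared alternatives with a common set of types.

Fix a base alternative $i$ in such a shared class. Summing (5) along a fixed path from $j$ to $i$ gives numbers $\gamma_j$ and $p_j^*$ such that

$$
u'_{kj}=u'_{ki}+\gamma_j+\alpha'_kp_j^*\qquad(k\in\theta(i)) \tag{9}
$$

for every $\vartheta'$ that preserves ties, including $\vartheta$ itself.

**Lemma B.1.** *Suppose $|I(k)|\le1$. For $t\in\mathbb R$, add $t$ to $\alpha_k$ and add $tp_j^*$ to $u_{kj}$ for each shared $j\in J_k$. The resulting parameter preserves ties.*

*Proof.* No pure pair is affected. If shared $j,j'$ are tied at $p$, then by (5) and (9), the quantity $\alpha_l(p_j^*-p_{j'}^*-p_j+p_{j'})$ is the same for all $l\in\theta(j)$. Assumption 2(b) gives $p_j-p_{j'}=p_j^*-p_{j'}^*$. The change therefore cancels from (5). □

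Define $G_j(p,\omega;\vartheta')=\log\sum_{k\in\theta(j)}\exp(\omega_k+u'_{kj}-\alpha'_kp_j)$. The affine hull of the image of $G(p,\cdot\,;\vartheta)$ loses dimension at prices where shared alternatives are tied. The next lemma gives coordinates that do not degenerate there.

**Lemma B.2.** *There are an integer $m$, a vector $G^0(p)$, a $J\times m$ matrix $M(p)$ bounded on $\mathcal P$, and a smooth map $H(p,\omega;\vartheta')\in\mathbb R^m$ such that, for all $p\in\mathcal P$:*

*(a) $G(p,\omega;\vartheta')=G^0(p)+M(p)H(p,\omega;\vartheta')$ whenever $\vartheta'$ preserves ties;*

*(b) $\|H(p,\omega;\vartheta')-H(p,\omega;\vartheta)\|\le C\|\vartheta'-\vartheta\|$ for all $\omega\in\mathbb R^K$;*

*(c) no nontrivial linear combination of the coordinates of $H(p,\cdot\,;\vartheta)$ is constant on a nonempty open set.*

*Proof.* A pure class $I(k)$ contributes the single coordinate $G_{j_k}$. Its other members differ from this coordinate by their gaps, which are preserved.

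For a shared class with base $i$, put

$$
h(t)=\log\sum_{k\in\theta(i)}\exp(\omega_k+u'_{ki}-\alpha'_kt).
$$

By (9), $G_j=\gamma_j+h(p_j-p_j^*)$. List the numbers $p_j-p_j^*$ of the class as $t_1,\dots,t_n$. The class contributes the $n$ divided differences $h[t_1,\dots,t_r]$, with repeated nodes allowed. Newton's formula,

$$
h(t_l)=\sum_{r\le l}h[t_1,\dots,t_r]\prod_{q<r}(t_l-t_q),
$$

proves (a).

By the Hermite–Genocchi formula, $h[t_1,\dots,t_r]$ is the average of $h^{(r-1)}/(r-1)!$ over uniformly weighted convex combinations of the nodes. It is therefore smooth. The derivatives of $h^{(r-1)}(t)$ with respect to $\vartheta'$ are polynomials in $t$, $\alpha'$ and the probabilities $\exp(\omega_k+u'_{ki}-\alpha'_kt-h(t))$. They are bounded uniformly in $\omega$, which proves (b).

For (c), take $\vartheta'=\vartheta$ and write $w_k=e^{\omega_k}$. Then $h(t)=\log\ell_t(w)$ for a linear form $\ell_t$. By uniqueness of Hermite interpolation, the divided differences are an invertible linear transformation of the functions $\partial_t^q\log\ell_t(w)$. Here $t$ runs over the distinct nodes, and $q\ge0$ is less than the multiplicity of $t$. A pure class contributes the logarithm of a multiple of $w_k$, with $q=0$.

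These linear forms are pairwise nonproportional. Across classes, proportionality would be a tie at $p$. Within a shared class, Assumption 2(b) excludes it. The same assumption shows that $\dot\ell_t=\partial_t\ell_t$ is not a multiple of $\ell_t$ in a shared class.

Suppose a nontrivial combination of these functions is constant on an open set. Applying $\sum_k\partial/\partial w_k$ gives an identity between rational functions of $w$. In it, the term indexed by $(\ell_t,q)$ becomes

$$
\partial_t^q\,\frac{\ell_t(\mathbf 1)}{\ell_t(w)}
=\frac{(-1)^qq!\,\ell_t(\mathbf 1)\,\dot\ell_t(w)^q}{\ell_t(w)^{q+1}}+\frac{\text{a polynomial in }w}{\ell_t(w)^q}.
$$

Fix a form that appears, and take its largest $q$ with a nonzero coefficient. Multiply the identity by $\ell_t(w)^{q+1}$. Evaluate at a point of the hyperplane $\ell_t=0$ where all other forms are nonzero, as is $\dot\ell_t$ if $q\ge1$. Since $\ell_t(\mathbf 1)>0$, that coefficient must be zero, a contradiction. □

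From now on, write $H(\omega)=H(p,\omega;\vartheta)$, $H'(\omega)=H(p,\omega;\vartheta')$, $g=H-H'$ and $M=M(p)$. Suppose $\vartheta'$ preserves ties. By (2) and Lemma B.2(a), for any $\omega'$ the qualities

$$
\xi'=\xi+M\{H(\omega)-H'(\omega')\} \tag{10}
$$

reproduce the observed shares under $\vartheta'$, with $\pi'$ defined from $\omega'$ by (2). It remains to choose $\omega'$.

Let $\omega^*$ and $\omega^{**}$ be independent and uniform on $B(p)$, and put $V=H'(\omega^*)-H'(\omega^{**})$. This vector is symmetric and uniformly bounded.

**Lemma B.3.** *There are $c_1,r_1>0$ such that, for all $p\in\mathcal P$ and all $\vartheta'$ near $\vartheta$, the law of a sum of $m$ independent copies of $V$ dominates $c_1$ times Lebesgue measure on $\{\|v\|\le r_1\}$. In particular, the covariance matrix $\Sigma$ of $H'(\omega^*)$ has a uniformly bounded inverse.*

*Proof.* Fix $p_0\in\mathcal P$. By Lemma B.2(c), the partial derivatives of $H(p_0,\cdot\,;\vartheta)$ at interior points of $B(p_0)$ span $\mathbb R^m$. Choose a basis $\partial_{k_i}H(p_0,\omega^i;\vartheta)$, $i\in[m]$.

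Regard $\sum_iH(p,\omega^i;\vartheta')$ as a function of the $m$ coordinates $\omega^i_{k_i}$, with the other coordinates and $(p,\vartheta')$ as parameters. Its Jacobian is nonsingular at the chosen point. By the inverse function theorem with parameters, for all nearby parameter values it has an inverse on one fixed ball $O$. The inverse keeps $(\omega^1,\dots,\omega^m)$ in $B(p)^m$, and its Jacobian determinant is bounded away from zero.

Change variables and integrate over the other coordinates. This shows that the law of a sum of $m$ independent copies of $H'(\omega^*)$ dominates a fixed multiple of Lebesgue measure on $O$, for all $(p,\vartheta')$ near $(p_0,\vartheta)$. The difference of two independent such sums has the same property on a ball around zero. Compactness of $\mathcal P$ makes the constants uniform. Finally, $2m\Sigma\succeq c_1\int_{\|v\|\le r_1}vv^\top dv$. □

### B.2 An inequality for sets

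Let $\xi^0$ and $\xi^1$ be the values of (10) at $\omega'=\omega$ and $\omega'=\omega^{**}$, respectively. Here $\omega^{**}$ is independent of $(\xi,\omega)$ given $(p,z)$.

**Lemma B.4.** *Under Assumption 3, there is $C_1$ such that, for all sufficiently small $\epsilon$ and every Borel set $A\subset\mathbb R^J$,*

$$
\mathbb P(\xi\in A\mid p,z)-\mathbb P(\xi^0\in A\mid p,z)\le C_1\epsilon\,\mathbb P(\xi^0\notin A,\ \xi^1\in A\mid p,z).
$$

*Proof.* We compare both sides with the effect of translating $A$, a device familiar from isoperimetry on groups (Coulhon and Saloff-Coste, 1993). Condition on $(p,z)$ throughout, and take $\epsilon$ small enough that $\|g\|\le1$.

Let $f(\cdot\mid\omega)$ be the conditional density of $\xi$, and let $f$ be its average over $\omega$. Then $f(x+y)\le e^{\Lambda\|y\|}f(x)$. For $v\in\mathbb R^m$, define

$$
d(v)=\int|1_A(x+Mv)-1_A(x)|\,f(x)\,dx,\qquad d^*=\sup_{\|v\|\le2}d(v).
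$$

*Step 1: the left side is at most $C\epsilon d^*$.* Fix a smooth probability density $\kappa$ supported in the unit ball of $\mathbb R^m$, and let $\phi(x)=\int1_A(x+Mv)\kappa(v)\,dv$. Then $\int|1_A-\phi|f\le d^*$.

The density of $\xi^0=\xi+Mg(\omega)$ is $f^0(x)=\mathbb Ef(x-Mg(\omega)\mid\omega)$. Assumption 3(b) and Lemma B.2(b) give $|f^0-f|\le C\epsilon f$. Hence

$$
\Big|\int(1_A-\phi)(f-f^0)\Big|\le C\epsilon d^*.
$$

Next, for $\|y\|\le1$,

$$
\phi(x+My)-\phi(x)=\int\{1_A(x+Mv)-1_A(x)\}\{\kappa(v-y)-\kappa(v)\}\,dv.
$$

Its absolute value is at most $C\|y\|\int_{\|v\|\le2}|1_A(x+Mv)-1_A(x)|\,dv$. Taking $x=\xi$ and $y=g(\omega)$ gives $\mathbb E|\phi(\xi^0)-\phi(\xi)|\le C\epsilon d^*$. Adding the two bounds proves the step.

*Step 2: $d^*\le C\,\mathbb Ed(V)$.* The triangle inequality and a translation of $x$ give

$$
d(v+v')\le d(v)+e^{\Lambda\|Mv\|}d(v'). \tag{11}
$$

Let $V_1,\dots,V_m$ be independent copies of $V$. Since $V$ is bounded, (11) and Lemma B.3 imply

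$$
c_1\int_{\|v\|\le r_1}d(v)\,dv\le\mathbb Ed(V_1+\dots+V_m)\le C\,\mathbb Ed(V).
$$

For $\|v\|\le r_1/2$, average the inequality $d(v)\le d(v')+Cd(v-v')$ over $\|v'\|\le r_1/2$. This gives $d(v)\le C\,\mathbb Ed(V)$. Any vector of norm at most $2$ is a sum of $\lceil4/r_1\rceil$ such vectors, so (11) completes the step.

*Step 3: $\mathbb Ed(V)\le C\,\mathbb P(\xi^0\notin A,\xi^1\in A)$.* Define

$$
d_+(v)=\int1_{A^c}(x)1_A(x+Mv)f(x)\,dx.
$$

Translating $x$ gives $d(v)\le d_+(v)+e^{\Lambda\|Mv\|}d_+(-v)$. Because $V$ is bounded and symmetric, $\mathbb Ed(V)\le C\,\mathbb Ed_+(V)$.

Now $\xi^1=\xi^0+M\{H'(\omega)-H'(\omega^{**})\}$. By Assumption 3(a),

$$
\mathbb P(\xi^0\notin A,\xi^1\in A)\ge c_0\,\mathbb E\int1_{A^c}(x)1_A(x+MV)\,f(x-Mg(\omega^*))\,dx\ge c\,\mathbb Ed_+(V).
$$

The three steps prove the lemma. □

### B.3 Proof of Theorem 3 and Corollary 4.1

We use the following theorem of Artstein (1983). Let $X$ be a nonempty random compact subset of a Euclidean space, and let $Q$ be a probability measure on that space. Then $X$ can be coupled with a random vector of law $Q$ that lies in $X$ almost surely if and only if $Q(A)\le\mathbb P(X\cap A\ne\emptyset)$ for every compact $A$.

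*Proof of Theorem 3(a).* By Assumption 2(c), after enlarging the probability space there is an event $F$ with $\mathbb P(F\mid p,z)=c_0$ on which $\omega$ is conditionally uniform on $B(p)$. Let $\bar g=\mathbb E[g(\omega)\mid p,z]$, so that $\|\bar g\|\le C\epsilon$.

Outside $F$, put $\omega'=\omega$. On $F$, draw $\omega'$ with density

$$
w\mapsto1+c_0^{-1}\,\bar g^\top\Sigma^{-1}\{H'(w)-\mathbb E[H'(\omega^*)\mid p]\}
$$

relative to the uniform law on $B(p)$. This integrates to one, and it is positive for small $\epsilon$ by Lemma B.3. It gives $\mathbb E[H'(\omega')-H'(\omega)\mid p,z]=\bar g$. By (10),

$$
\xi'-\xi=M\{g(\omega)+H'(\omega)-H'(\omega')\}
$$

is bounded and has mean zero given $(p,z)$. Thus $\mathbb E(\xi'\mid z)=0$. □

*Proof of Theorem 3(b).* Take $\epsilon\le1/C_1$, and let $\beta$ be an independent Bernoulli variable with mean $C_1\epsilon$. Put $W=\{\omega\}$ if $\beta=0$, and $W=\{\omega\}\cup B(p)$ if $\beta=1$. Let $X$ be the compact set of values of (10) as $\omega'$ ranges over $W$. It always contains $\xi^0$, and it contains $\xi^1$ when $\beta=1$. By Lemma B.4, for every compact $A$,

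$$
\begin{aligned}
\mathbb P(X\cap A\ne\emptyset\mid p,z)
&\ge\mathbb P(\xi^0\in A\mid p,z)+C_1\epsilon\,\mathbb P(\xi^0\notin A,\xi^1\in A\mid p,z)\\
&\ge\mathbb P(\xi\in A\mid p,z).
\end{aligned}
$$

Apply this to the sections of a compact set in the space of $(p,z,\xi)$, and integrate. Artstein's condition then holds for the random set $\{(p,z)\}\times X$ and the law of $(p,z,\xi)$. Draw the selection from its conditional law given the random set. This yields $\xi'\in X$, on an enlargement of the original space, with $(p,z,\xi')\overset d=(p,z,\xi)$.

The set of $\omega'\in W$ satisfying (10) is nonempty and compact, so we can select one measurably. This reproduces the shares. When $\beta=0$, we have $\omega'=\omega$ and $\|\xi'-\xi\|\le C\epsilon$. Each $\log D_k$ then changes by at most $C\epsilon$, so $\|\pi'-\pi\|\le C\epsilon$. This proves the probability bound.

Finally, let $z=p$ and write $\Delta\xi=\xi-\xi_1\mathbf 1$. The shares in (1) depend only on $(p,\Delta\xi,\pi)$. Evaluating the conditional distribution function of $\xi_1$ given $(p,\Delta\xi)$ at $\xi_1$ gives a uniform variable $U$, independent of $(p,\Delta\xi)$. Choose a Borel map $\Pi$ such that $\Pi(p,x,U)$ has the conditional law of $\pi'$ given $p$ and $\Delta\xi'=x$. Then

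$$
(p,\Delta\xi,\Pi(p,\Delta\xi,U))\overset d=(p,\Delta\xi',\pi'),
$$

and $\Pi(p,\Delta\xi,U)$ is the required function of $(p,\xi)$. □

*Proof of Corollary 4.1.* For a pure pair, the expectation in (3) equals $u_{kj}-u_{kj'}$. By relevance, this equation determines both $\alpha_k$ and $u_{kj}-u_{kj'}$. If $|I(k)|\le1$, Lemma B.1 and Theorem 3(b) give an interval of admissible values around $\alpha_k$. If no shared alternatives are tied, every point of the stated affine space preserves ties, so Theorem 3(b) applies to all of its points near $\vartheta$. □

### B.4 Verification of the examples

In Example 1, take $\omega_k=\log\pi_k-\log D_k$. Among the coordinates $\xi_{j_1},\dots,\xi_{j_K}$, the index $\omega_k$ depends only on $\xi_{j_k}$. Its derivative lies in $[-1,-c]$ for $p\in\mathcal P$ and $\xi$ near zero. Hold the other coordinates in a sufficiently small neighborhood of zero and change variables. This gives Assumption 2(c), with $B(p)$ centered at the value of $\omega$ at $\xi=0$.

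In Example 2, let $\eta_k=\log(\pi_k/\pi_K)+\sigma$, where $\sigma$ is an independent logistic variable. If $a$ is the Dirichlet parameter, the log odds have density proportional to

$$
\exp\Big(\sum_{k<K}a_kx_k\Big)\Big/\Big(1+\sum_{k<K}e^{x_k}\Big)^{\sum_ka_k}.
$$

Hence $\eta$ has a positive density $\psi$ with Lipschitz logarithm. Take $\omega=\eta-b(p,\xi)$, where $b_k=\log(D_k/D_K)$. The function $b$ is Lipschitz in $\xi$, and it is bounded because every nest is $[J]$. The density of $(\xi,\omega)$ given $p$ is $f(\xi)\psi(\omega+b(p,\xi))$, where $f$ is the product logistic density. Both assumptions follow.

In Example 3, both assumptions follow directly from independence.

## C Full consideration: Proof of Theorem 4

*Proof.* Let $\rho=1/\tau$. Take i.i.d. positive stable variables $S_1,\dots,S_K$ with Laplace transform $\exp(-t^\rho)$, and a Bernoulli variable $\beta$ with mean $\rho$. Let these be mutually independent and independent of $(p,z,\xi,\pi)$. For nonnegative constants $y_k$, Laplace transforms give $\sum_kS_ky_k^\tau\overset d=S_1(\sum_ky_k)^\tau$. Since $\mathbb E|\log S_1|<\infty$, for $y\ne0$ we obtain

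$$
\mathbb E\Big[\beta\log\sum_k\frac{S_k}{S_1}y_k^\tau\Big]=\log\sum_ky_k. \tag{12}
$$

Write $w_k=\pi_k/D_k$. For $j\in J_k$, put

$$
y_{kj}=\frac{w_k}{w_1}\exp\{u_{kj}-u_{1j}-(\alpha_k-\alpha_1)p_j\},
$$

and put $y_{kj}=0$ otherwise. Then $y_{1j}=1$ and $s_j=w_1e^{\delta_{1j}}\sum_ky_{kj}$. Define

$$
w'_1=w_1,\qquad w'_k=\beta w_1\frac{S_k}{S_1}\Big(\frac{w_k}{w_1}\Big)^\tau\quad(k\ge2),
$$

$$
\xi'_j=\xi_j+\log\sum_ky_{kj}-\beta\log\sum_k\frac{S_k}{S_1}y_{kj}^\tau .
$$

For either value of $\beta$,

$$
\sum_{k\in\theta(j)}w'_ke^{u'_{kj}-\alpha'_kp_j+\xi'_j}
=w_1e^{u_{1j}-\alpha_1p_j+\xi'_j}\Big(1+\beta\sum_{k\ge2}\frac{S_k}{S_1}y_{kj}^\tau\Big)=s_j.
$$

Thus the weights $\pi'_k=w'_kD'_k$, with $D_k'$ computed under the new structure, sum to one and satisfy (1).

Both logarithms in the definition of $\xi'_j$ are nonnegative. The first is at most $-\log\pi_1-\log(e^{\delta_{1j}}/D_1)$, which is integrable. By (12), $\xi'$ is integrable and $\mathbb E(\xi'\mid p,z,\xi,\pi)=\xi$, so $\mathbb E(\xi'\mid z)=0$. For $j\in I(1)$ both logarithms vanish, so $\xi'_j=\xi_j$. □
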